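\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\AoI}{\mathsf{AoI}}
\newcommand{\GE}{\mathsf{GE}}
\newcommand{\MDS}{\mathsf{MDS}}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\title{Limits of the Coding Gain for Age of Information in a Multi-source Erasure System: Feedback Delay and Channel Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ sources whose independent, uniform, packet-sized samples reach a destination through an aggregator and an erasure channel with delivery probability $q=1-p$. Without feedback, coding across sources is known to reduce the average age of information ($\AoI$) by a factor approaching $1+p$. We determine what coding can achieve when delayed feedback is available, and when $q$ is uncertain. Our converses cover all causal schemes, linear or not, with a sample counted as delivered once the erasure pattern guarantees its exact recovery. On a fixed nondegenerate Gilbert--Elliott channel with feedback delay $d$, the optimal $\AoI$ is $K/(2q)+\Theta(1+\min\{d^2/K,K^{2/3}\})$, and coding improves the order of the second term exactly when $d\gg K^{5/6}$. For memoryless channels we prove three sharp results. If $K^{1/2}\ll d\ll K^{5/6}$, the second term is asymptotic to $pd^2/(2qK)$ and is attained without coding. For large $K$, every feedback-free scheme with the full gain at $q$ has at least $1/q-o(1)$ times the $\AoI$ of uncoded round robin on every worse channel, and systematic block codes meet this bound. Finally, if $q$ is unknown and there is no feedback, uncoded round robin has the smallest worst-case ratio to the feedback optimum, for every $K$.
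\end{abstract}

\section{Introduction}
In a large monitoring network, many sensors report through one gateway, and the monitor needs a recent reading from each of them. The \emph{age of information} ($\AoI$) measures how recent these readings are \cite{survey}. A lost packet is expensive in such a network, because its source may have to wait a whole round for another turn. The gateway has two remedies. It can learn of the loss through feedback and serve the source again, or it can code across the sources. Feedback arrives late, while a code adds decoding delay and has to be matched to the channel. We ask how late the feedback must be before coding becomes worthwhile, and whether any code can keep its gain when the channel differs from the one it was designed for.

{\em Related Works}: Our starting point is the work of Singhvi and Mankar \cite{SM}. They analyzed systematic maximum distance separable ($\MDS$) codes across $K$ sources on a Gilbert--Elliott ($\GE$) channel without feedback, and found an asymptotic gain of $1+p$ over round robin. They also observed that the $\AoI$ of these codes jumps above the uncoded value when the rate slightly exceeds $1-p$. Their analysis concerns this one family of codes. For a single source, coded updates were studied in \cite{YNSZ,NTN}, and \cite{NTN} showed that coding is unnecessary when a sample fits in one channel use. Coding gains for broadcast with instantaneous feedback were established in \cite{CS}.

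Among uncoded schemes for symmetric sources, serving the oldest source is optimal with instantaneous feedback \cite{Kadota}. The authors of \cite{Zhu} proved a lower bound for scheduling without feedback, which round robin meets in the symmetric case, and designed schedulers for delayed feedback. A constant-factor guarantee for sampling and transmission under delayed feedback is given in \cite{BU}. These works do not allow coding across sources. The relation between feedback and decoding delay was investigated in \cite{Sahai,JKW,Karzand} for a prescribed stream of messages. In our problem the encoder chooses which samples to send, and any of them may be abandoned.

Two-point bounds on the bit error rate of erasure codes, strongest for systematic codes, were derived in \cite{RP}. Our main lemma is of this kind, but it concerns exact recovery and applies to arbitrary codes. It borrows the idea of revealing a random part of the source from \cite{RFZ}, and an averaging step from \cite{IK}. The comparison of two channels at distance $n^{-1/2}$ follows \cite{KOP}.

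{\em Contributions:} We allow arbitrary causal sampling and coding, under the model of Section II: independent uniform samples, one sample per packet length, and exact recovery guaranteed by the erasure pattern. To our knowledge, the following converses are new even for linear codes.
\begin{itemize}
\item \emph{Feedback delay} (Theorem \ref{thm:delay} and Corollary \ref{cor:threshold}). On each $\GE$ channel satisfying \eqref{eq:GE}, the optimal $\AoI$ with feedback delay $d$ exceeds $K/(2q)$ by order $1+\min\{d^2/K,K^{2/3}\}$. Coding starts to improve this order at $d\approx K^{5/6}$. On a memoryless channel with $K^{1/2}\ll d\ll K^{5/6}$, the excess is $(1+o(1))pd^2/(2qK)$. We do not determine the constant of the $K^{2/3}$ term.
\item \emph{Channel mismatch} (Theorem \ref{thm:cliff}). On memoryless channels the jump seen in \cite{SM} is unavoidable. A feedback-free scheme that is asymptotically optimal at $q$ has $\AoI$ at least $(1-o(1))K(2-q')/(2qq')$ at each $q'<q$, and $(1+o(1))K/(2q)$ at each $q'>q$. Systematic block codes attain this whole curve.
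\item \emph{Unknown channel} (Theorem \ref{thm:minimax} and Corollary \ref{cor:minimax}). For every $K$, no feedback-free scheme keeps a fixed gain above one over a sufficiently wide range of memoryless channels. The best worst-case ratio to the instantaneous-feedback optimum is exactly $2K/(K+1)$, attained by uncoded round robin.
\end{itemize}
All three rest on one fact. A code can recover many samples with probability noticeably above $q$ only if the erased packets are partly predictable from the received ones, and this predictability forces it to waste receptions.

\section{System Model}
The system has $K$ sources, an aggregator and a destination. Packets belong to $\F^\ell$, where $\F$ is any finite field, and one packet is sent in each slot $t=1,2,\ldots$. Sampling source $i$ in slot $t$ yields $M_{i,t}$, and these samples are independent and uniform on $\F^\ell$. We set $\xi_t=1$ if the packet $X_t$ of slot $t$ is received, and $\xi_t=0$ if it is erased. With \emph{feedback delay} $d$, the aggregator knows $(\xi_s)_{s\le t-d}$ in slot $t$. Thus $d=1$ is instantaneous feedback and $d=\infty$ is no feedback. The two ends may share a random seed. The seed, the samples and the channel are independent.

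A sample is \emph{recovered by slot $t$} if, for the realized seed and erasure pattern, it is a function of the packets received in slots $1,\ldots,t$. This is the usual notion for erasure codes: recovery is exact and holds for all values of the samples. Let $u_i(t)$ be the largest $s$ such that $M_{i,s}$ is recovered by slot $t$, or $0$ if there is none. The age and the average $\AoI$ are
\[
\delta_i(t)=t+1-u_i(t),\qquad
\Delta_T=\frac1{KT}\sum_{i}\sum_{t=0}^{T-1}\E\,\delta_i(t),\qquad
\Delta=\limsup_{T\to\infty}\Delta_T .
\]

\subsection{Uncoded Status-update System}
In an uncoded scheme, $X_t=M_{i,t}$ for a source $i$ chosen using the seed and the available feedback. Round robin serves the sources cyclically and ignores the feedback.

\subsection{Coded Status-update System}
In a general scheme, $X_t$ is any function of the seed, the available feedback and all samples $M_{i,s}$ with $s\le t$. We write $\Delta^\star(K,d)$ for the infimum of $\Delta$ over these schemes.

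Throughout, entropies are taken over the samples alone, with the seed and erasure pattern fixed, and are measured in packets. Probabilities and expectations refer to the seed and the pattern. Samples from an interval are independent of all packets sent before it. This gives the \emph{counting bound}: the number of samples from an interval that are recovered by its end is at most the number of receptions in that interval.

\section{Channel Model and Recovery Probability}
The $(\alpha,\beta,\epsilon_0,\epsilon_1)$-$\GE$ channel is driven by a stationary two-state Markov chain. It moves from good to bad with probability $\alpha$, moves back with probability $\beta$, and erases with probabilities $\epsilon_0$ and $\epsilon_1$ in the two states. We assume that it is nondegenerate, meaning
\begin{equation}\label{eq:GE}
0<\alpha,\beta,\epsilon_0<1,\qquad \epsilon_0\le\epsilon_1\le1 .
\end{equation}
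Let $p=(\beta\epsilon_0+\alpha\epsilon_1)/(\alpha+\beta)$ and $q=1-p$. The channel is memoryless if $\epsilon_0=\epsilon_1$, or if $\alpha+\beta=1$ as in the numerical example of \cite{SM}.

Let $N_m$ count the receptions in the first $m$ slots. Let $h_m$ be the sum over $k\ge1$ of the conditional means of $\xi_{m+k}-q$, given the states and erasures up to slot $m$. The terms are $O(|1-\alpha-\beta|^k)$, so $h_m$ is bounded, and $N_m-qm+h_m$ is a martingale with bounded increments. The maximal inequality for its Azuma--Hoeffding exponential supermartingale gives constants $C,c>0$ such that
\begin{equation}\label{eq:tail}
P\big(N_m\le(q-\theta)m\text{ for some }m\ge a\big)\le Ce^{-c\theta^2a},\qquad 0<\theta<1 .
\end{equation}
The chain is reversible, so \eqref{eq:tail} also holds when slots are counted backwards from a fixed time.

In the rest of this section we study one block of a memoryless channel. Fix packets $X_1,\ldots,X_n$ and side information $Y$, all functions of the samples, and a finite set $B$ of samples. The received set $S\subseteq\{1,\ldots,n\}$ has \emph{density} $q$, that is, it contains each index independently with probability $q$. Let $D(S)\subseteq B$ consist of the samples that are functions of $(X_S,Y)$, and put
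\[
\lambda=I(M_B;Y),\qquad Z(S)=\sum_{j\notin S}I(X_j;X_S\mid Y).
\]
The quantity $Z$ measures how predictable the erased packets are.

Fix $\rho\in(q,1)$ and let $\kappa=1-q/\rho$. For a fixed $A\subseteq B$, define
\[
b_j=I\big(X_j;X_{S\cap[1,j-1]},M_A\mid Y\big)\in[0,1].
\]
This number depends only on $S\cap[1,j-1]$. Let $w_j=1/\rho$ for $j\in S$ and $w_j=\kappa$ otherwise. Since $\E w_j\le1$, concavity gives $\E w_j^{b}\le1$ for each $b\in[0,1]$. Successive conditioning then gives $\E\prod_jw_j^{b_j}\le1$.

Suppose that $A\subseteq D(S)$. By the chain rule,
\[
\sum_{j\in S}b_j\ge I(X_S;M_A\mid Y)=H(M_A\mid Y)\ge|A|-\lambda .
\]
Moreover, $(X_{S\cap[1,j-1]},M_A)$ is a function of $(X_S,Y)$, so $\sum_{j\notin S}b_j\le Z(S)$. Therefore
\[
\E\big[\mathbf 1\{A\subseteq D(S)\}\,\rho^{\lambda-|A|}\kappa^{Z(S)}\big]\le1 .
\]
Now suppose that $y=\E|D(S)|/|B|$ exceeds $\rho$. Average the last inequality over a set $A$ that contains each member of $B$ independently with probability $(y-\rho)/(1-\rho)$. The result, with $0^0=1$, is
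\[
\E\bigg[\Big(\frac y\rho\Big)^{|D(S)|}\Big(\frac{1-y}{1-\rho}\Big)^{|B|-|D(S)|}\rho^{\lambda}\kappa^{Z(S)}\bigg]\le1 .
\]
By Jensen's inequality,
\[
|B|\Big(y\ln\frac y\rho+(1-y)\ln\frac{1-y}{1-\rho}\Big)\le\E Z\,\ln\frac1\kappa+\lambda\ln\frac1\rho .
\]
Pinsker's inequality bounds the left side below by $2(y-\rho)^2|B|$, which proves our main lemma.

\begin{lemma}\label{lem:main}
If $q<\rho<x\le1$ and $\E|D(S)|\ge x|B|$, then
\[
2(x-\rho)^2|B|\le\E Z\,\ln\frac{\rho}{\rho-q}+\lambda\ln\frac1\rho .
\]
\end{lemma}

We next relate $Z$ to wasted receptions. Write $\E_v$ for expectation at density $v$. Differentiating the product measure gives the identity behind the area theorem \cite{AKB},
\begin{equation}\label{eq:exit}
\frac{\mathrm d}{\mathrm dv}\E_vH(X_S\mid Y)=\sum_j\E_vH(X_j\mid X_{S\setminus\{j\}},Y).
\end{equation}
The right side is nonincreasing in $v$, so $\E_vH(X_S\mid Y)$ is concave. Hence the \emph{waste} $W(v)=vn-\E_vH(X_S\mid Y)$ is convex and nonnegative, and for $q'<q$,
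\begin{equation}\label{eq:ZW}
\E_{q'}Z\le W'(q')\le\frac{W(q)}{q-q'} .
\end{equation}

\begin{corollary}\label{cor:block}
If $\lambda=0$, then $\E_q|D(S)|\le q|B|+n^{7/8}\big(64\,W(q)/(pq)\big)^{1/4}$.
\end{corollary}
\begin{proof}
Write $\E_q|D(S)|=q|B|+\gamma n$ and assume $\gamma>0$. Since $|D(S)|\le|S|$, we have $|B|<n$ and $\gamma\le1$. Put $h=pq\gamma/(2\sqrt n)$ and $q'=q-h$. The divergence of the law of $S$ at $q'$ from its law at $q$ is at most $nh^2/(pq)$, so their total variation distance is at most $\gamma/2$. Thus $x=\E_{q'}|D(S)|/|B|$ satisfies $(x-q')|B|\ge\gamma n/2$ and $x-q'\ge\gamma/2$. Lemma \ref{lem:main} at density $q'$, with $\rho=(x+q')/2$, gives $\gamma^2n/8\le(4/\gamma)\E_{q'}Z$. By \eqref{eq:ZW}, $W(q)\ge pq\gamma^4\sqrt n/64$, which is the claim.
\end{proof}

These bounds need a set $B$ fixed in advance, whereas a code might deliver different samples of a source under different erasure patterns. Monotonicity limits this freedom. When the packets are fixed, recovery of a sample is an increasing event in $S$. By Harris' inequality \cite{Harris}, two increasing events, or two decreasing events, are nonnegatively correlated under a product measure.

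Let $V$ count how many of the increasing events $A_1,\ldots,A_r$ occur. Put $\mu=\max_jP(A_j)$ and suppose $y=(P(V\ge1)-\mu)/2>0$. Take the first $k$ with $P(A_1\cup\dots\cup A_k)\ge y$. This union has probability at most $y+\mu$, so the union of the remaining events has probability at least $y$. Harris' inequality gives $P(V\ge2)\ge y^2$. This proves the first part of the next lemma, and the second part is Harris' inequality for the complements.

\begin{lemma}\label{lem:harris}
For increasing events under a product measure,
\[
\max_jP(A_j)\ge P(V\ge1)-2\sqrt{P(V\ge2)},\qquad P(V=0)\ge\prod_j\big(1-P(A_j)\big).
\]
\end{lemma}

\section{Analysis of Average $\AoI$}
Let $L=K/q$ and fix a horizon $T$. Call $M_{i,s}$ an \emph{update} if $u_i(t)=s$ for some $t<T$. For one source, let $s_1<\dots<s_m$ be the slots of its updates, and let $s_j+\tau_j$ be the slot in which the $j$-th is recovered. Set $s_0=0$, $s_{m+1}=T$ and $\tau_{m+1}=0$. We call $g_j=s_j-s_{j-1}$ a \emph{gap} and $\tau_j$ a \emph{delay}. The usual decomposition of the area under the age curve \cite{survey,Kadota} reads
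\[
\sum_{t=0}^{T-1}\delta_i(t)=\sum_{j=1}^{m+1}\Big(\frac{g_j(g_j+1)}2+g_j\tau_j\Big).
\]
Let $U$ be the number of updates of all sources and let $\Omega=qT-\E U$. There are $U+K$ gaps, of total length $KT$. Substituting $g^2=2Lg-L^2+(g-L)^2$ and summing over all gaps gives
\begin{equation}\label{eq:decomp}
\Delta_T=\frac{L+1}2+\frac1{KT}\Big(\frac{L^2}2(\Omega-K)+\frac12\E\sum(g-L)^2+\E\sum g\tau\Big).
\end{equation}
Let $R$ be the number of samples recovered before slot $T$, and let
\[
\omega_t=\xi_t\big(1-H(X_t\mid\text{packets received before slot }t)\big)\ge0 .
\]
The packets received before slot $T$ have entropy $\sum_{t<T}(\xi_t-\omega_t)$, which is at least $R$. Hence
\begin{equation}\label{eq:waste}
\E(R-U)+\E\sum_{t<T}\omega_t\le\Omega .
\end{equation}
In particular $\Omega\ge0$ and $\Delta\ge(L+1)/2$. By \eqref{eq:decomp}, any further excess comes from wasted receptions, uneven gaps or delays.

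\subsection{Analysis for Uncoded System}
On a memoryless channel, the gaps of round robin are $K$ times independent geometric variables of mean $1/q$. The renewal formula $\Delta=\E[g(g+1)]/(2\E g)$ gives the known value
\begin{equation}\label{eq:RR}
\Delta_{\RR}(q)=\frac{K(2-q)}{2q}+\frac12\le\frac Kq .
\end{equation}

For $d\le K$, consider the following \emph{retry scheme}. In the first $d$ slots it serves $d$ distinct sources, while the others wait in a first-in first-out queue. In slot $t>d$, if $\xi_{t-d}=0$, it serves the source of slot $t-d$ again with a fresh sample. Otherwise that source joins the queue, and the head of the queue is removed and served.

After a source is delivered, its next gap is $g=\Gamma+dG$. Here $\Gamma$ is the time taken by the next $K-d$ receptions, and $G$ is the number of attempts that the source then needs. On a memoryless channel these are independent, with $\E g=K/q$ and $\operatorname{Var}g=(K-d+d^2)p/q^2$, so the renewal formula applies.

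On a $\GE$ channel, optional stopping of the martingale in Section III gives $\E(\Gamma-(K-d)/q)^2=O(K)$ from either initial state. Each attempt succeeds with conditional probability bounded away from zero, so $\E G^2=O(1)$. Thus $(g-L)^2$ has conditional mean $O(K+d^2)$ at the start of each such gap. There are no delays, every reception is an update, and the first and last gaps do not affect the limit of \eqref{eq:decomp}. We obtain the following lemma.

\begin{lemma}\label{lem:retry}
For $d\le K$, the retry scheme has $\Delta=L/2+O(1+d^2/K)$. On a memoryless channel,
\[
\Delta=\frac{K+1}{2q}+\frac{p\,d(d-1)}{2qK}.
\]
\end{lemma}

By the counting bound, the $k$-th smallest age under any scheme is at least the number of most recent slots needed to include $k$ receptions, truncated at $t+1$. On a memoryless channel the mean of this number tends to $k/q$. Together with Lemma \ref{lem:retry}, this gives the benchmark
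\begin{equation}\label{eq:bench}
\Delta^\star(K,1)=\frac{K+1}{2q}.
\end{equation}

\subsection{Analysis for Coded System without Feedback}
We use a random linear streaming code, with the standard union bound for tree codes (see \cite{Sahai,Karzand} for related constructions). Let $\theta=qK^{-1/3}/4$ and $r=q-2\theta$. The $j$-th sample is taken in slot $\lceil j/r\rceil$ from source $j\bmod K$. Each packet is an independent, uniformly random $\F$-linear combination of all samples taken so far.

Suppose sample $j$ is not recovered by slot $t$. Then the received coefficient matrix has a kernel vector whose first nonzero entry is a $1$ in some position $j'\le j$. If sample $j'$ was taken in slot $t-m+1$, there are at most $|\F|^{rm}$ candidate vectors. Given the erasures, each lies in the kernel with probability $|\F|^{-N_m}$, where $N_m$ counts the receptions in the last $m$ slots.

Let $t+1-Q_t$ be the slot of the oldest sample taken but not recovered by slot $t$, with $Q_t=0$ if there is none. By \eqref{eq:tail},
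\[
P(Q_t\ge a)\le Ce^{-c\theta^2a}+\sum_{m\ge a}2^{-\theta m},\qquad\text{so}\qquad \E Q_t=O(\theta^{-2}).
\]
All samples taken up to slot $t-Q_t$ are recovered. The $k$-th most recent of them was taken no earlier than slot $t-Q_t-k/r$, and this number is negative if fewer than $k$ exist. The mean of the $K$ ages is therefore at most $Q_t+1+(K+1)/(2r)$. This proves the next lemma.

\begin{lemma}\label{lem:stream}
For every $d$, $\Delta^\star(K,d)\le L/2+O(K^{2/3})$.
\end{lemma}

\subsection{Analysis of $\Delta^\star(K,d)$}
We now prove that, on a memoryless channel, every sequence of schemes satisfies
\begin{equation}\label{eq:conv}
\Delta-\frac L2\ge(1-o(1))\frac{p\,d^2}{2qK}\qquad\text{when }K^{1/2}\ll d\ll K^{5/6}.
\end{equation}
The idea is that, within $d$ slots, even a coded scheme can update only a fraction $q$ of the sources that are due. The gaps must then be as spread out as in the retry scheme.

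{\em Step 1: Choice of scales.} Passing to a subsequence, we may assume that $(\Delta-L/2)K/d^2$ converges to a finite limit. Let $n=\lfloor d^{4/5}\rfloor$. Since $d\ll K^{5/6}$,
\begin{equation}\label{eq:scales}
\eta\triangleq\Big(\frac{d^2}{Kn}\Big)^{1/2}\to0\qquad\text{and}\qquad\frac{\sqrt n\,d^2}{K^2}\to0 .
\end{equation}
A scheme for delay $d$ is also a scheme for any smaller delay, so we may round $d$ down to a multiple of $n$. For each $K$, choose $T\ge K^4$ with $\Delta_T\le\Delta+1$. Then \eqref{eq:decomp} gives
\begin{equation}\label{eq:budget}
\Omega=O(Td^2/K^2),\qquad\E\sum(g-L)^2=O(Td^2),\qquad\E\sum g\tau=O(Td^2).
\end{equation}
Call a gap \emph{regular} if $g\ge L/2$, it starts before $T-3L$, and both its endpoints are updates with delay at most $\eta n$. By \eqref{eq:budget}, the expected number of gaps with $g<L/2$ is $O(Td^2/K^2)$, and the expected number with $g\ge L/2$ and $\tau>\eta n$ is $O(\eta T)$. So the expected number of irregular gaps is $o(T)$.

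{\em Step 2: Updates within one feedback delay.} Fix real numbers $z<z'$. For $1\le a\le T-d$, split the window $J_a=[a,a+d)$ into blocks of $n$ slots. Let $\cF_a$ be generated by the seed and the erasures before slot $a$. Given $\cF_a$, all packets in $J_a$ are fixed functions of the samples, because no feedback about $J_a$ arrives during $J_a$. The set of sources
\[
I_a=\{i:\ L+zd\le a-u_i(a-1)<L+z'd\}
\]
is also fixed by $\cF_a$. Assign each pair $(a,i)$ with $i\in I_a$ to the gap of source $i$ that starts at $u_i(a-1)$. Each gap receives $O(d)$ pairs, so $\sum_a\E|I_a|=O(Td)$.

Call a sample from $J_a$ \emph{prompt} if it is recovered by the end of its own block. Let $V_{a,i}$ count the prompt samples of source $i$. If $V_{a,i}\ge2$, then in $J_a$ this source has either a recovered sample that is not an update, or an update ending a gap shorter than $d$. Each sample lies in at most $d$ windows. By \eqref{eq:waste} and Step 1,
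\begin{equation}\label{eq:double}
\sum_{a,i}P(V_{a,i}\ge2)=o(Td).
\end{equation}

For each $i\in I_a$, select its sample in $J_a$ that is most likely to be prompt given $\cF_a$. Let $P_a$ be the number of selected samples that are prompt. Lemma \ref{lem:harris}, the Cauchy--Schwarz inequality and \eqref{eq:double} give
\[
\sum_a\E\,\big|\{i\in I_a:V_{a,i}\ge1\}\big|\le\sum_a\E P_a+o(Td).
\]
Apply Corollary \ref{cor:block} to each block, conditionally on the seed and all erasures before that block. Take $B$ to be the selected samples in the block and $Y$ to be the packets received before it. Then $\lambda=0$, and $W(q)$ is the conditional mean of the sum of $\omega_t$ over the block. There are at most $Td/n$ pairs of a window and one of its blocks, and their expected wastes total at most $d\Omega$. H\"older's inequality yields
\[
\sum_a\E P_a-q\sum_a\E|I_a|\le O\big(n^{7/8}(Td/n)^{3/4}(d\Omega)^{1/4}\big)=O\big(Td\,(\sqrt n\,\Omega/T)^{1/4}\big).
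\]
This is $o(Td)$ by \eqref{eq:scales} and \eqref{eq:budget}. Hence
\begin{equation}\label{eq:hazard}
\sum_a\E\,\big|\{i\in I_a:V_{a,i}\ge1\}\big|\le q\sum_a\E|I_a|+o(Td).
\end{equation}

{\em Step 3: The law of the gaps.} Define a measure $\nu_K$ on $\mathbb R$ by letting $qT\nu_K(A)$ be the expected number of gaps with $(g-L)/d\in A$. Its mass tends to $1$ and its second moment is bounded, by \eqref{eq:budget}. Along a subsequence it converges weakly to a probability measure $\nu$.

Consider a regular gap that starts at $s$. Write $y=(g-L)/d$ and $a=s+L+vd$. Apart from $O(n)$ values of $a$, the pairs assigned to this gap are those with $v\in[z,z')$ and $v\le y$. If $v\in[z,z')$ and $v\le y<v+1$, then the pair is assigned to the gap, and the update ending the gap lies in $J_a$. That update is prompt unless it falls in the last $\eta n$ slots of its block, which excludes at most $\eta d$ values of $a$. Irregular gaps account for $o(Td)$ pairs in expectation. Dividing \eqref{eq:hazard} by $qTd$ therefore gives
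\[
\int_z^{z'}\nu_K\big([v,v+1)\big)\,\mathrm dv\le q\int_z^{z'}\nu_K\big([v,\infty)\big)\,\mathrm dv+o(1).
\]
Both integrals are integrals of bounded continuous functions against $\nu_K$, so the inequality passes to $\nu$. Since $z<z'$ are arbitrary and tails are left-continuous,
\begin{equation}\label{eq:nu}
\nu\big([v+1,\infty)\big)\ge p\,\nu\big([v,\infty)\big)\qquad\text{for all }v .
\end{equation}

{\em Step 4: The variance.} For $u\in(0,1)$, let $\phi(u)=\sup\{v:\nu([v,\infty))\ge u\}$. This map sends the uniform law to $\nu$, and \eqref{eq:nu} gives $\phi(pu)\ge\phi(u)+1$. A uniform variable can be written as $p^{G-1}U'$, where $G$ is geometric with mean $1/q$ and $U'$ is independent and uniform on $(p,1)$. Given $U'$, each unit increase of $G$ raises $\phi(p^{G-1}U')$ by at least $1$. The conditional variance is thus at least $\operatorname{Var}G=p/q^2$, and
\[
\liminf\int y^2\,\mathrm d\nu_K\ge\int y^2\,\mathrm d\nu\ge\frac p{q^2}.
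\]
The term of \eqref{eq:decomp} that contains $(g-L)^2$ equals $\frac{qd^2}{2K}\int y^2\,\mathrm d\nu_K$. This proves \eqref{eq:conv}.

{\em Step 5: Channel memory.} On a $\GE$ channel, write $\xi_t=\zeta_t\chi_t$. The $\chi_t$ are independent Bernoulli$(1-\epsilon_0)$ variables. Independently of them, $\zeta_t=1$ in the good state and $\zeta_t$ is Bernoulli$\big((1-\epsilon_1)/(1-\epsilon_0)\big)$ in the bad state. In Step 2, condition also on the whole sequence $\zeta$, and omit from each block the packets with $\zeta_t=0$. The remaining packets are received independently with probability $1-\epsilon_0$, and the bound in Corollary \ref{cor:block} is increasing in $n$. So \eqref{eq:hazard} holds with $1-\epsilon_0$ in place of $q$, and \eqref{eq:nu} holds with $\epsilon_0$ in place of $p$. In the same range of $d$, we get
\begin{equation}\label{eq:convGE}
\Delta-\frac L2\ge(1-o(1))\frac{q\,\epsilon_0}{2(1-\epsilon_0)^2}\,\frac{d^2}K .
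\end{equation}

{\em Step 6: All delays.} Let $\bar d=\min\{d,K^{5/6}\}$, and suppose that $\Delta^\star(K,d)-L/2=o(1+\bar d^2/K)$ along some sequence. The left side is at least $1/2$, so $\bar d^2/K\to\infty$. We can then choose integers $d'=o(\bar d)$ for which the left side is still $o(d'^2/K)$, and this forces $d'\gg K^{1/2}$. Since $\Delta^\star(K,d')\le\Delta^\star(K,d)$, this contradicts \eqref{eq:convGE} for the delay $d'$.

Combining these lower bounds with Lemmas \ref{lem:retry} and \ref{lem:stream} gives our first theorem.

\begin{theorem}\label{thm:delay}
Fix a $\GE$ channel satisfying \eqref{eq:GE}. Uniformly over $K\ge1$, $1\le d\le\infty$ and the packet alphabet,
\[
\Delta^\star(K,d)=\frac K{2q}+\Theta\Big(1+\min\Big\{\frac{d^2}K,\,K^{2/3}\Big\}\Big).
\]
If the channel is memoryless, $K\to\infty$ and $K^{1/2}\ll d\ll K^{5/6}$, then
\[
\Delta^\star(K,d)=\frac K{2q}+(1+o(1))\frac{p\,d^2}{2qK},
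\]
and the uncoded retry scheme attains this value.
\end{theorem}

\begin{corollary}\label{cor:threshold}
On a fixed channel satisfying \eqref{eq:GE}, let $\Delta^{\mathsf u}(K,d)$ be the infimum of $\Delta$ over uncoded schemes. As $K\to\infty$, the ratio $(\Delta^{\mathsf u}-L/2)/(\Delta^\star-L/2)$ is bounded if $d=O(K^{5/6})$, and tends to infinity if $d\gg K^{5/6}$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma \ref{lem:retry} and Theorem \ref{thm:delay}. An uncoded scheme has $\tau=0$ and $\omega_t=0$ throughout. Steps 1--5 then apply with $n=1$ and $\eta=0$, and need only $K^{1/2}\ll d\ll K$. Using \eqref{eq:convGE} at the delay $\min\{d,\lfloor K^{0.9}\rfloor\}$ gives $\Delta^{\mathsf u}-L/2\gg K^{2/3}$, and the second claim follows.
\end{proof}

\subsection{Analysis under Channel Mismatch}
From now on the channel is memoryless and there is no feedback. We write $\Delta(v)$ for the $\AoI$ of a given scheme at delivery probability $v$. Fix $q\in(0,1)$ and consider schemes with $\Delta(q)=(1+o(1))L/2$ as $K\to\infty$. By \eqref{eq:RR}, these are exactly the schemes with the full gain $1+p$. We evaluate them at a fixed $q'\ne q$.

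{\em The design channel.} We first show that the recovered samples are almost determined in advance. Choose $T\ge K^4$ with $\Delta_T\le\Delta+1$ on both channels. At $q$, \eqref{eq:decomp} gives $\Omega=o(T)$ and $\E\sum\big((g-L)^2+g\tau\big)=o(TK^2)$. Let $\eta\to0$ and $n=\lfloor(1-\eta)L\rfloor$. Call an update \emph{good} if it ends a gap of length at least $n$ and has delay at most $\eta L$. If $\eta\to0$ slowly enough, the expected number of other updates is $o(T)$.

Fix an integer $m$. Choose a source $i$ and a slot $t\in[mn,T-1]$ independently and uniformly. Let $J_k=(t-kn,\,t-(k-1)n]$ for $1\le k\le m$, and let $J$ be their union. Let $V_k$ count the samples of source $i$ from $J_k$ that are recovered by $t$. The count used for \eqref{eq:double} gives $P(V_k\ge2)=o(1)$.

For each integer $h\in[(k-1)n+\eta L,\,kn)$, source $i$ has a good update in slot $t-h$ with probability $(1+o(1))/L$, uniformly in $h$. Such an update is recovered by $t$. These events are disjoint, because good updates of one source are at least $n$ slots apart. Their union therefore has probability $1-o(1)$.

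Let $\cF$ be generated by $t$, the seed and the erasures before $J$. For each source $i$, let $s_{ik}\in J_k$ be the slot whose sample is most likely, given $\cF$, to be recovered by $t$. By Lemma \ref{lem:harris}, with probability $1-o(1)$ this sample is recovered and is the only recovered sample of source $i$ from $J_k$. It then coincides with the good update just described, up to an event of probability $o(1)$. Consequently,
\begin{equation}\label{eq:offset}
\E(t-s_{ik})=\big(k-\tfrac12\big)L+o(K).
\end{equation}
We regard $J$ as one block, conditionally on $\cF$, and let $Y$ be the packets received before $J$ on the design channel. Then $\lambda=0$ for any set of samples from $J$, and $\E W(q)=o(K)$ by \eqref{eq:waste}.

{\em Case 1: $q'<q$.} Obtain the worse channel by deleting further packets independently, and let $S'$ be its received set in $J$. Fix $x\in(q',1)$. Let $B$ consist of those samples $M_{i,s_{ik}}$, over all $i$ and $k$, that are functions of $(Y,X_{S'})$ with conditional probability at least $x$. Lemma \ref{lem:main} with $\rho=(x+q')/2$, together with \eqref{eq:ZW}, gives $\E|B|=o(K)$. So the random source has no sample in $B$ with probability $1-o(1)$.

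For such a source, let $k^*$ be the smallest $k$ for which $M_{i,s_{ik}}$ is a function of $(Y,X_{S'})$, with $k^*=m$ if there is none. By Lemma \ref{lem:harris}, $P(k^*>k\mid\cF,i)\ge(1-x)^k$ for $k<m$. A sample recovered by $t$ on the worse channel is a function of $(Y,X_{S'})$, and it is also recovered on the design channel. Hence, with probability $1-o(1)$, the age on the worse channel is at least $t-s_{ik^*}$. The numbers $t-s_{ik}$ increase with $k$ and are $O(K)$, so \eqref{eq:offset} gives
\[
\Delta(q')\ge L\sum_{k=1}^m x(1-x)^{k-1}\big(k-\tfrac12\big)-o(K).
\]
Letting $K\to\infty$, then $m\to\infty$ and $x\downarrow q'$, we get $\liminf\Delta(q')/L\ge1/q'-1/2$.

{\em Case 2: $q'>q$.} Take $m=1$ and let $B$ consist of the $K$ samples $M_{i,s_{i1}}$. Let $Y^*$ consist of $M_B$ and all samples from slots before $J$. For the received set $S\subseteq J$ of the design channel,
\[
H(X_S\mid Y^*)\le H(X_S\mid Y,M_{D(S)})\le|S|-|D(S)| .
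\]
The right side has mean $qn-K+o(K)=o(K)$. Draw the better channel independently of $\cF$, with received set $S'\subseteq J$. The concavity following \eqref{eq:exit} gives $\E H(X_{S'}\mid Y^*)\le(q'/q)\,\E H(X_S\mid Y^*)=o(K)$.

The samples from $J$ outside $B$ are independent of $Y^*$, so the better channel recovers at most $H(X_{S'}\mid Y^*)$ of them by slot $t$. With probability $1-o(1)$ it recovers none for the random source, whose age is then at least $t-s_{i1}$. By \eqref{eq:offset}, $\Delta(q')\ge L/2-o(K)$. Additional receptions cannot increase an age, so also $\Delta(q')\le\Delta(q)$.

{\em Achievability.} Take systematic block codes of length $o(K)$ and rate $q-o(1)$, with vanishing block error probability at $q$. Random linear codes provide them over any field, and $\MDS$ codes do so when the field is large enough. As in \cite{SM}, fill the systematic slots with fresh samples in round-robin order. Each source is sampled every $(1+o(1))L$ slots, in distinct blocks. Its samples are recovered within $o(K)$ slots, independently, with probability at least $x$. Here $x=q'$ if $q'<q$, and $x=1-o(1)$ if $q'\ge q$. The $\AoI$ is therefore at most $(1+o(1))L(1/x-1/2)$. We have proved the following theorem.

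\begin{theorem}\label{thm:cliff}
Fix $q\in(0,1)$. Let a sequence of feedback-free schemes on memoryless channels satisfy $\Delta(q)/K\to1/(2q)$ as $K\to\infty$. Then, for each fixed $q'\in(0,1)$,
\[
\liminf_{K\to\infty}\frac{\Delta(q')}K\ge\frac{2-q'}{2qq'}\quad\text{if }q'<q,
\qquad
\lim_{K\to\infty}\frac{\Delta(q')}K=\frac1{2q}\quad\text{if }q'\ge q .
\]
One sequence of systematic block codes attains equality for all $q'$.
\end{theorem}

By \eqref{eq:RR}, the first bound says that $\Delta(q')\ge(1/q-o(1))\Delta_{\RR}(q')$. As $q'\uparrow q$, the bound on $\Delta(q')/K$ tends to $(1+p)/(2(1-p)^2)$, which is the height of the local maximum found for $\MDS$ codes in \cite{SM}.

\subsection{Analysis for Unknown Erasure Probability}
Theorem \ref{thm:cliff} leaves open whether a scheme could give up the full gain in return for a smaller gain on all channels. We show that it cannot. Here $K$ is arbitrary and fixed.

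Given $\varepsilon\in(0,1)$, let $x=\varepsilon/3$ and $\rho=x/2$, and choose an integer $m$ with $e^{-m}\le\varepsilon/3$. Put $\theta=\varepsilon/(3(m+1))$. Choose an integer $N$ and $\eta\in(0,1)$, depending only on $\varepsilon$, such that
\begin{equation}\label{eq:const}
(m+1)\Big(\frac8{\rho N}+\eta\ln\frac1\rho\Big)\le2\rho^2\theta .
\end{equation}
Given $\bar q\in(0,1]$, consider the candidates $q_j=(\rho\bar q/3)(\eta/3)^j$ for $0\le j<N$.

{\em Choice of the channel.} Let $F(v)=T^{-1}\E_vH(X_S)$, where $S\subseteq[1,T]$ has density $v$. This function is concave with $F(0)=0$. By the chain rule,
\[
\psi(v)\triangleq\frac{F(v)}v=\frac1T\sum_{s=1}^T\E_vH(X_s\mid X_{S\cap[1,s-1]}),
\]
and $\psi$ is nonincreasing with values in $[0,1]$. The intervals $[\eta q_j,3q_j]$ have disjoint interiors, so some candidate $q$ satisfies $\psi(\eta q)-\psi(3q)\le1/N$. Fix a candidate for which this holds for infinitely many $T$, and use only those $T$.

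Let $S$ be the received set at density $q$, and let $S_0\subseteq[1,T]$ be an independent set of density $\eta q$. Define
\[
e_s=H(X_s\mid X_{S_0\cap[1,s-1]})-H(X_s\mid X_{(S\cup S_0)\setminus\{s\}})\ge0 .
\]
The density of $S\cup S_0$ is at most $2q$. By concavity, $F'(2q)\ge(F(3q)-F(2q))/q\ge3\psi(3q)-2\psi(\eta q)$. So \eqref{eq:exit} gives
\begin{equation}\label{eq:flat}
\frac1T\sum_s\E e_s\le\psi(\eta q)-F'(2q)\le\frac3N .
\end{equation}

{\em Few samples are likely to be recovered.} Let $n=\lceil mK/q\rceil$, so that $qn\le(m+1)K$. Choose $t$ uniformly in $[n,T]$ and put $J=(t-n,t]$. Let $\cF$ be generated by $t$, the seed, $S_0$ and $S\cap[1,t-n]$. Conditionally on $\cF$, regard $J$ as a block with side information
\[
Y=\big(X_{S\cap[1,t-n]},\,X_{S_0\cap[1,t]}\big).
\]
For any set of samples from $J$ we have $\lambda\le|S_0\cap J|$, which has mean $\eta qn$. The term of $Z$ for a slot $s$ vanishes if $s\in S_0$, and is at most $e_s$ otherwise. By \eqref{eq:flat}, $\E Z\le4n/N$ for large $T$.

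Let $B$ consist of the samples from $J$ that are functions of $(Y,X_{S\cap J})$ with conditional probability at least $x$. Since $q\le\rho/2$, we have $\ln(\rho/(\rho-q))\le2q/\rho$. Lemma \ref{lem:main} and \eqref{eq:const} then give $\E|B|\le\theta K$.

{\em The resulting age.} Let $\pi_{i,s}$ be the conditional probability, given $\cF$, that $M_{i,s}$ is recovered by $t$. If source $i$ has no sample in $B$, then $\pi_{i,s}<x$ for all $s\in J$. For such a source and $0\le a<n$, Lemma \ref{lem:harris} gives
\[
P\big(\delta_i(t)>a\mid\cF\big)\ge\prod_{t-a<s\le t}(1-\pi_{i,s})\ge\exp\Big(-\frac1{1-x}\sum_{t-a<s\le t}\pi_{i,s}\Big).
\]
The counting bound gives $\E\sum_i\sum_{t-a<s\le t}\pi_{i,s}\le qa$. By Jensen's inequality,
\[
\frac1K\sum_iP\big(\delta_i(t)>a\big)\ge\exp\Big(-\frac{qa}{(1-x)K}\Big)-\theta .
\]
Summing over $0\le a<n$ and letting $T\to\infty$, we obtain
\[
\Delta(q)\ge\frac Kq\Big((1-x)(1-e^{-m})-\theta(m+1)\Big)\ge(1-\varepsilon)\frac Kq .
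\]
With $\Lambda=\bar q/q_{N-1}$ and \eqref{eq:RR}, this proves our last theorem.

\begin{theorem}\label{thm:minimax}
For each $\varepsilon\in(0,1)$ there is a finite $\Lambda$, depending only on $\varepsilon$, with the following property. For every $K$, every feedback-free scheme and every $\bar q\in(0,1]$, some memoryless channel with $q\in[\bar q/\Lambda,\bar q]$ has
\[
\Delta(q)\ge(1-\varepsilon)\frac Kq\ge(1-\varepsilon)\,\Delta_{\RR}(q).
\]
\end{theorem}

Thus $\sup_q q\Delta(q)\ge K$ for every feedback-free scheme, and by \eqref{eq:RR} round robin attains equality. Dividing by the benchmark \eqref{eq:bench} gives the following corollary.

\begin{corollary}\label{cor:minimax}
On memoryless channels, for every $K\ge1$,
\[
\min_{\text{feedback-free schemes}}\ \sup_{0<q<1}\ \frac{\Delta(q)}{(K+1)/(2q)}=\frac{2K}{K+1},
\]
and uncoded round robin attains the minimum.
\end{corollary}

\begin{thebibliography}{99}
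\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021.

\bibitem{SM} S.~Singhvi and P.~D. Mankar, ``Coding gain for age of information in a multi-source system with erasure channel,'' arXiv:2212.11489, 2022.

\bibitem{YNSZ} R.~D. Yates, E.~Najm, E.~Soljanin, and J.~Zhong, ``Timely updates over an erasure channel,'' in \emph{IEEE ISIT}, 2017.

\bibitem{NTN} E.~Najm, E.~Telatar, and R.~Nasser, ``Optimal age over erasure channels,'' arXiv:1901.01573, 2019.

\bibitem{CS} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' arXiv:1904.10077, 2019.

\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.

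\bibitem{Zhu} Y.~Zhu, Y.-H. Lo, Y.~Lin, and Y.~Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332, 2025.

\bibitem{BU} S.~Banerjee and S.~Ulukus, ``Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback,'' arXiv:2611.36546, 2026.

\bibitem{Sahai} A.~Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138, 2006.

\bibitem{JKW} G.~Joshi, Y.~Kochman, and G.~Wornell, ``The effect of block-wise feedback on the throughput-delay trade-off in streaming,'' arXiv:1403.0259, 2014.

\bibitem{Karzand} M.~Karzand, D.~J. Leith, J.~Cloud, and M.~M\'edard, ``FEC for lower in-order delivery delay in packet networks,'' arXiv:1509.00167, 2015.

\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

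\bibitem{RFZ} Z.~Reznic, M.~Feder, and R.~Zamir, ``Distortion bounds for broadcasting with bandwidth expansion,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

\bibitem{IK} R.~Impagliazzo and V.~Kabanets, ``Constructive proofs of concentration bounds,'' in \emph{APPROX--RANDOM}, 2010.

\bibitem{KOP} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' arXiv:1902.07979, 2019.

\bibitem{AKB} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\end{thebibliography}
\end{document}
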